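# The Worst-Case Error Floor of Momentum Tracking over Directed Graphs of Bounded Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Momentum Tracking Push-Pull (SMTPP) was proposed to make noise reduction independent of network connectivity. Its known error floor is $\mathcal O(\eta\sigma^2/n+n\lambda^2\sigma^2)$, for step size $\eta$, momentum coefficient $\lambda$ and $n$ agents. We determine how far this guarantee can be improved for $L$-smooth objectives with independent noise. Consider directed networks with spectral gap at least $\delta\le1/4$, self-weights at least $\alpha\in[\delta,1/2]$, Perron vectors within a fixed factor of uniform, and $n\ge4+\delta^{-1/2}$. Put $\mu=\min\{\lambda,\sqrt{\delta/\alpha}\}$. When $\eta L$ is at most a small multiple of $\min\{\lambda,\delta^2/\mu\}$, the worst-case floor has exact order
$$\frac{\eta L\sigma^2}{n}+\eta^2L^2\sigma^2\,\frac{\mu^2}{\delta^3}\Big(\frac{\delta}{\delta+\mu}+\sqrt{\frac\delta\alpha}\Big).$$
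Within the range $\eta L\le\lambda$, the local models can diverge once $\eta L$ exceeds a large multiple of $\delta^2/\mu$. The formula has four regimes in $\lambda$. Without momentum its network factor is $(\alpha\delta)^{-3/2}$, in place of the general factor $\delta^{-3}$. The upper bound holds because nonnegative weights limit how much noise can resonate in a frequency band. Weakly coupled directed rings attain it.

## I. Introduction

Push-Pull methods [2], [3] solve optimization problems over directed networks by mixing models with a row-stochastic matrix and gradient trackers with a column-stochastic matrix. With stochastic gradients and a constant step size, they settle at an error floor. They attain linear speedup for small enough steps [4], [5]. How small the step must be depends on a second term in the floor, which is $\eta^2\sigma^2$ times a network factor.

For doubly stochastic weights with spectral gap $\delta$, the general bound on this factor is $\delta^{-3}$ [6]. It improves to $\delta^{-1}$ for symmetric positive semidefinite weights [7], [8]. The closest work is that of Alghunaim, Cai and Sayed [9], on strongly convex problems without momentum. They show that an eigenvalue near $-1$ attains $\delta^{-3}$. For diagonalizable weights, they bound the factor by an average over the spectrum, and they observe that averaging saves a factor $n$ on the lazy directed ring. For self-weights at least $\alpha$, their worst-mode bound and Gershgorin's theorem give $\alpha^{-1}\delta^{-2}$ times a squared eigenvector condition number.

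Momentum can lower the network factor. Huang, Pu and Nedić [10] obtained a bound of the form $\lambda^2/\delta^3$ for $\lambda\le\delta$ on undirected graphs, where $\delta$ is the gap of their accelerated mixing step. Fan et al. [1] introduced SMTPP for directed graphs. They give a floor of $\mathcal O(\eta\sigma^2/n+n\lambda^2\sigma^2)$ for $\eta=\mathcal O(\lambda)$, with network-dependent constants. They attribute the second term to asymmetry and argue that momentum decouples noise reduction from connectivity.

In this paper, we find the worst-case floor of SMTPP up to constants, for networks of bounded imbalance and under the conditions in the abstract. It is $\eta L\sigma^2/n+\eta^2L^2\sigma^2\Psi$, with $\Psi$ as follows.

| Momentum coefficient | Order of $\Psi$ |
|---|---|
| $\lambda\le\delta$ | $\lambda^2\delta^{-3}$ |
| $\delta\le\lambda\le\sqrt{\alpha\delta}$ | $\lambda\,\delta^{-2}$ |
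| $\sqrt{\alpha\delta}\le\lambda\le\sqrt{\delta/\alpha}$ | $\lambda^2\alpha^{-1/2}\delta^{-5/2}$ |
| $\sqrt{\delta/\alpha}\le\lambda\le1$ | $(\alpha\delta)^{-3/2}$ |

Thus the term in [1] that does not vanish with $\eta$ can be removed, while the dependence on connectivity cannot. The upper bound needs neither convexity nor diagonalizability. The lower bound holds for the criterion of [1], the gradient at the network average, even for identical strongly convex objectives.

The main tool bounds the noise that a stochastic matrix can place in a frequency band. It is in the spirit of the Dmitriev–Dynkin restriction on a single eigenvalue [11], but it controls the whole resolvent. We also use small-gain reasoning as in [12] and a virtual sequence as in [1], [10]. The idea of turning noise into bias through a non-quadratic objective is taken from [13].

Section II states the problem. Section III gives the main bounds, Section IV constructs the extremal networks, and Section V concludes. Longer proofs are in the Appendix.

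## II. Problem Setup

### A. Problem Formulation

A network of $n$ agents minimizes $F(x)=\frac1n\sum_if_i(x)$ over $\mathbb R^d$. At iteration $k\ge1$, agent $i$ observes $g_{i,k}=\nabla f_i(x_{i,k})+\xi_{i,k}$. Capital letters stack the agents' vectors as rows, so that $G_k=\nabla\mathbf F(X_k)+\Xi_k$. We write $J=\mathbf 1\mathbf 1^\top/n$, and $\|\cdot\|$ is the Euclidean or spectral norm.

### B. Assumptions

**Assumption 1.** The nonnegative matrices $R$ and $C$ are row- and column-stochastic, respectively, with positive diagonals. The graphs of $R$ and $C^\top$ have spanning trees with a common root.

By [2], there are then unique probability vectors with $\pi_R^\top R=\pi_R^\top$ and $C\pi_C=\pi_C$, and $c_\pi:=n\pi_R^\top\pi_C>0$. Moreover, $R^k\to\Pi_R:=\mathbf 1\pi_R^\top$ and $C^k\to\Pi_C:=\pi_C\mathbf 1^\top$ geometrically.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and $F$ is bounded below.

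**Assumption 3.** Given the past, $\xi_{1,k},\dots,\xi_{n,k}$ are independent, with mean zero and second moment at most $\sigma^2$, where $\sigma>0$.

**Remark 1.** Independence across agents is implicit in [1], where it gives the variance $\sigma^2/n$ of the averaged noise. Data heterogeneity is unrestricted.

**Definition 1 (Network Class).** Let $D_R=\operatorname{diag}(\pi_R)$ and $D_C=\operatorname{diag}(\pi_C)$. The class $\mathcal N(n,\delta,\alpha,\kappa)$ consists of the pairs satisfying Assumption 1 such that:

1. all diagonal entries of $R$ and $C$ are at least $\alpha$;
2. all entries of $n\pi_R$ and $n\pi_C$ lie in $[1/\kappa,\kappa]$;
3. $\|D_R^{1/2}(R-\Pi_R)D_R^{-1/2}\|\le1-\delta$ and $\|D_C^{-1/2}(C-\Pi_C)D_C^{1/2}\|\le1-\delta$.

These are the usual weighted gaps (see [5]), and $\kappa=1$ is the doubly stochastic case. Whenever this class is used, we assume $0<\delta\le1/4$ and $\delta\le\alpha\le1/2$, and we set
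$$\Omega=\sqrt{\delta/\alpha},\qquad\mu=\min\{\lambda,\Omega\},\qquad\Psi=\frac{\mu^2}{\delta^3}\Big(\frac\delta{\delta+\mu}+\Omega\Big).\tag{1}$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend at most on $\kappa$.

## III. Algorithm and Convergence Analysis

### A. The SMTPP Algorithm

Let $\lambda\in(0,1]$ and $\beta=1-\lambda$. From $X_0=\mathbf 1x_0^\top$ and $M_0=V_0=0$, SMTPP [1] iterates
$$X_{k+1}=R(X_k-\eta V_k),\quad M_{k+1}=\beta M_k+\lambda G_{k+1},\quad V_{k+1}=CV_k+M_{k+1}-M_k.$$
With $\bar x_k=X_k^\top\pi_R$, its error floor is
$$\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\|\nabla F(\bar x_k)\|^2.$$

**Filter Form.** We index sequences by $k\ge1$, extend them by zero, and let $q$ denote the unit delay. A series $K(q)=\sum_{s\ge0}K_sq^s$ acts by convolution. On the circle $q=e^{-\mathrm i\omega}$, $|\omega|\le\pi$, define
$$\|K\|_\infty=\sup_\omega\|K(q)\|,\qquad\|K\|_2^2=\frac1{2\pi}\int\|K(q)\|_F^2\,d\omega=\sum_s\|K_s\|_F^2.$$
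We use the filters
$$h=\frac\lambda{1-\beta q},\qquad A=\sum_{k\ge0}q^k(R^{k+1}-\Pi_R),\qquad B=\sum_{k\ge0}q^k(C^k-\Pi_C),$$
$$\Phi=(1-q)(I-qC)^{-1}=\Pi_C+(1-q)B.$$
Then $V=h\Phi G$. Also $(I-qR)^{-1}R=\Pi_R/(1-q)+A$ and $h/(1-q)=1/(1-q)-\beta h/\lambda$. Therefore
$$X-\mathbf 1x_0^\top=-\eta q\Big[\frac{c_\pi J}{1-q}+K^{(0)}+K^{(1)}+K^{(2)}\Big]G,\tag{2}$$
where $K^{(0)}=-c_\pi\beta hJ/\lambda$, $K^{(1)}=h\Pi_RB$ and $K^{(2)}=hA\Phi$. Since $|1-\beta q|^2=\lambda^2+\beta|1-q|^2$ on the circle,
$$|h|\le1,\qquad|h|\asymp\min\{1,\lambda/|\omega|\}.\tag{3}$$

### B. Preliminary Lemmas

The first lemma makes no connectivity assumption.

**Lemma 1 (Time-Shift Inequality).** Let $C$ be nonnegative and column-stochastic, with diagonal entries at least $\alpha>0$. Put $p_k=C^ke_j$ for $k\ge0$ and $p_k=0$ for $k<0$. For every $j$ and every integer $s\ge1$,
$$\sum_{k\ge0}\|p_k-p_{k-s}\|^2\le\frac s\alpha.$$

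*Proof.* See Appendix A. ∎

Under Assumption 1, Parseval's identity turns this into
$$\|(1+q+\dots+q^{s-1})\Phi\|_2^2\le ns/\alpha.\tag{4}$$
The next lemma shows that, at low frequencies, the spectral gap can take the place of the self-weights.

**Lemma 2 (Noise in a Frequency Band).** For $(R,C)\in\mathcal N(n,\delta,\alpha,\kappa)$ and every $\tau>0$,
$$\frac1{2\pi n}\int_{|\omega|\le\min\{\tau,\pi\}}\|(1-q)B(q)\|_F^2\,d\omega\le15\kappa^2\Big(\tau+\frac{\tau^3}\delta\Big).$$

*Proof.* See Appendix B. ∎

**Remark 2.** For normal $C$, an eigenvalue with argument of order $\tau\gg\delta$ and distance of order $\delta$ from the unit circle contributes about $\tau^2/(n\delta)$. Lemma 2 thus limits the fraction of such eigenvalues to $\mathcal O(\delta/\tau+\tau)$. These two terms explain the two summands in (1).

### C. Stability of the Error System

Put $b=\sum_{k\ge0}\|\Pi_R(C^k-\Pi_C)\|$ and
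$$\Gamma=\frac{c_\pi}\lambda+b+\|A\Pi_C\|_\infty+\|K^{(2)}\|_\infty+\sqrt{c_\pi\|AB\|_\infty},\qquad N=\frac1n\|K^{(2)}\|_2^2.$$
The gain $\Gamma$ limits the step size, and $N$ measures the disagreement caused by noise.

**Lemma 3 (Network Gains).** For $(R,C)\in\mathcal N(n,\delta,\alpha,\kappa)$,
$$\Gamma\lesssim\frac1\lambda+\frac\mu{\delta^2},\qquad N\lesssim\Psi+\frac\mu{n\delta^2}.$$
If $\kappa=1$, then $b=0$ and $N\lesssim\Psi$.

*Proof.* See Appendix C. ∎

### D. Convergence Analysis

Let $\gamma=\eta c_\pi$, $\Delta=F(x_0)-\inf F$, $\chi^2=\frac1n\sum_i\|\nabla f_i(x_0)\|^2$ and $\pi_{\max}=\max_i(\pi_R)_i$.

**Theorem 1 (Non-convex Convergence Rate).** Under Assumptions 1–3, if $\eta L\Gamma\le1/20$, then
$$\frac1T\sum_{k=1}^T\mathbb E\|\nabla F(\bar x_k)\|^2\lesssim\frac\Delta{\gamma T}+\Big(\frac b{c_\pi}+\eta L\|AB\|_\infty\Big)^2\frac{\chi^2}T+\eta L\sigma^2\pi_{\max}+\eta^2L^2\sigma^2N,$$
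with an absolute constant. The same bound holds for $\frac1{nT}\sum_{i,k}\mathbb E\|\nabla F(x_{i,k})\|^2$.

*Proof.* See Appendix D. ∎

On every network allowed in [1], and for every fixed $\lambda$, the floor therefore tends to zero with $\eta$. For $\lambda=1$ on strongly connected graphs, this qualitative fact is known from [4], [5]. Our main result is the following.

**Theorem 2 (Worst-Case Error Floor).** For each $\kappa\ge1$ there is $c>0$ with the following property. Let $0<\delta\le1/4$, $\delta\le\alpha\le1/2$, $n\ge4+\delta^{-1/2}$, $\lambda\in(0,1]$ and
$$0<\eta L\le c\min\{\lambda,\delta^2/\mu\}.\tag{5}$$
Then
$$\sup\mathcal E\asymp\frac{\eta L\sigma^2}n+\eta^2L^2\sigma^2\Psi,$$
where the supremum is over $\mathcal N(n,\delta,\alpha,\kappa)$ and all problems satisfying Assumptions 2–3. The upper bound holds for every $n$. The lower bound holds already for doubly stochastic $R=C$, $d=1$, identical strongly convex objectives and Gaussian noise.

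*Proof.* For small $c$, Lemma 3 gives $\eta L\Gamma\le1/20$. The upper bound follows from Theorem 1 and Lemma 3, since $\pi_{\max}\le\kappa/n$ and $\eta L\mu/\delta^2\le c$. The lower bound is proved in Appendix F, using the networks of Section IV. ∎

**Remark 3.** Under these conditions, the worst-case floor has the centralized order $\eta L\sigma^2/n$ exactly when $\eta L\lesssim1/(n\Psi)$. Momentum changes the order of $\Psi$ only after $\lambda$ falls below $\sqrt{\delta/\alpha}$. For fixed $\lambda$ and $\alpha$, the factor $\Psi$ grows as $\delta^{-3/2}$ when $\delta\to0$, just as it does without momentum.

**Corollary 1.** Let $(R,C)\in\mathcal N(n,\delta,\alpha,1)$, $\lambda=1$ and $\eta=\sqrt{n/T}$. Under Assumptions 2–3, with $L,\Delta,\sigma,\chi$ treated as constants, the rate is $\mathcal O(1/\sqrt{nT})$ after $\mathcal O(n^3(\alpha\delta)^{-3})$ iterations.

*Proof.* Here $b=0$ and $\|AB\|_\infty\le\delta^{-2}$. Condition (5) holds once $T$ is a large multiple of $n/(\alpha\delta^3)$. The second term of Theorem 1 is $\mathcal O(1/\sqrt{nT})$ once $T\ge n\delta^{-8/3}$, and the fourth once $T\ge n^3\Psi^2$. ∎

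For comparison, the bound of [6] for gradient tracking with general doubly stochastic weights is $\mathcal O(n^3\delta^{-6})$.

## IV. Worst-Case Examples

### A. Network Topologies

Let $n\ge4+\delta^{-1/2}$, and let $S_m$ be the cyclic shift on $m$ agents. Let $W_0$ be block diagonal, with $\lfloor n/m\rfloor$ blocks $(1-p)I+pS_m$ and the identity on the remaining agents. We couple the rings weakly by taking
$$R=C=W=(1-\delta)W_0+\delta J.$$
Two choices of $(m,p)$ are needed, each indexed by a frequency $\tau$.

- **Slow rings**, for $0<\tau\le\sqrt\delta$: take $m=3+\lceil\tau/\delta\rceil$ and $p=\delta m^2/27$.
- **Fast rings**, for $\sqrt\delta\le\tau\le\Omega$: take $m=3+\lceil1/\tau\rceil$ and $p=1-\alpha/(1-\delta)$.

**Lemma 4 (Resonant Modes).** In both cases $(W,W)\in\mathcal N(n,\delta,\alpha,1)$, the matrix $W$ is normal, and at least half the agents lie on rings. Each ring supports a unit eigenvector $v\perp\mathbf 1$ whose entries on the ring have modulus $m^{-1/2}$. Its eigenvalue $w=|w|e^{\mathrm i\varphi}$ satisfies
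$$|w|\ge\tfrac12,\qquad1-|w|\le54\delta,\qquad0<\varphi\le\tfrac\pi2,\qquad\varphi\asymp\delta+\tau.$$

*Proof.* See Appendix E. ∎

With $H(q)=(1-q)h(q)$, we have
$$K^{(2)}v=k_wv,\qquad k_w(q)=\frac{wH(q)}{(1-qw)^2}.\tag{6}$$

### B. Performance Limits

Slow rings with $\tau=\lambda$ attain the first two regimes of Theorem 2. Fast rings with $\tau=\Omega$ attain the last two. The same families show that the network condition in (5) has the right order.

**Theorem 3 (Divergence).** There is an absolute constant $c'$ with the following property. Let $\delta,\alpha,n,\lambda$ be as in Theorem 2, and suppose that $c'\delta^2/\mu\le\eta L\le\lambda$. Then there are $(W,W)\in\mathcal N(n,\delta,\alpha,1)$ and $\ell\in(0,L]$ such that, for $f_i(x)=\ell x^2/2$, $x_0=0$ and Gaussian noise,
$$\mathbb E\|X_k-\mathbf 1\bar x_k\|^2\to\infty.$$

*Proof.* See Appendix G. ∎

**Remark 4.** Theorem 3 concerns the local models, so it is the last assertion of Theorem 1 that fails in this range. The average in this example follows centralized momentum SGD.

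## V. Conclusion

For sufficiently large directed networks of bounded imbalance, and within the regime $\eta L=\mathcal O(\lambda)$ of [1], we determined the worst-case floor of SMTPP and its network step-size limit up to constants. Momentum reduces the network term through four regimes, whose boundaries are set by the spectral gap and the self-weights. The lower bounds are specific to this algorithm. We have not determined the sharp dependence on the imbalance $\kappa$, or the behavior for $\eta L\gg\lambda$.

## Appendix

For a random matrix sequence, put $\|Y\|_T^2=\frac1{nT}\sum_{k=1}^T\mathbb E\|Y_k\|_F^2$. A sequence $y_k\in\mathbb R^d$ is identified with $\mathbf 1y_k^\top$. For a filter with summable coefficients,
$$\|KY\|_T\le\|K\|_\infty\|Y\|_T,\qquad\|K\Xi\|_T^2\le\frac{\sigma^2}n\|K\|_2^2.\tag{7}$$
The first bound follows from Parseval's identity applied to $Y$ truncated at time $T$. The second follows from orthogonality of the noises across agents and times. We write $\bar g_k$ and $\bar\xi_k$ for uniform averages over the agents.

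### A. Proof of Lemma 1

Suppose first that the column sums of $C$ are at most some $\theta<1$. Put
$$P=C^\top,\qquad O=\sum_{k\ge0}P^kC^k,\qquad Q=(I-P)O.$$
The matrix $O$ is symmetric and $O=I+POC$. Hence $PQ^\top=PO-POC=I-Q$, that is,
$$Q_{il}=\mathbb 1_{\{i=l\}}-\sum_tP_{it}Q_{lt}.$$
Let $M=\max|Q_{il}|>0$. For $i\ne l$, this equation gives $|Q_{il}|\le\theta M$. The maximum is therefore attained at a diagonal entry $(i,i)$. Moving the term $t=i$ to the left gives
$$(1+P_{ii})M\le1+(1-P_{ii})M,$$
so $M\le1/(2\alpha)$.

Since $\sum_k\langle p_{k+s},p_k\rangle=e_j^\top P^sOe_j$ and $\|p_t\|_1\le1$,
$$\sum_k\|p_k-p_{k-s}\|^2=2e_j^\top(I-P^s)Oe_j=2\sum_{t=0}^{s-1}p_t^\top Qe_j\le\frac s\alpha.$$
For column-stochastic $C$, apply this to $\theta C$, whose diagonal is at least $\theta\alpha$. Then let $\theta\uparrow1$ and use Fatou's lemma. ∎

### B. Proof of Lemma 2

In the weighted norms of Definition 1, $\Pi_R$ and $\Pi_C$ are orthogonal projections. Passing to the Euclidean norm costs a factor of at most $\kappa$. Thus
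$$\|C^k-\Pi_C\|\le\kappa(1-\delta)^k\quad(k\ge0),\qquad\|A\|_\infty,\ \|B\|_\infty\le\kappa/\delta.\tag{8}$$
We may assume $\tau\le\pi$.

**Step 1. Comparison with a lazier matrix.** Let $\theta=\min\{1/2,\delta/\tau^2\}$, and let $\widetilde\Phi$ be the filter $\Phi$ for the matrix $\theta I+(1-\theta)C$. For $0<|\omega|\le\tau$, set
$$z=e^{\mathrm i\omega},\qquad\zeta=1+\frac{e^{\mathrm i(1-\theta)\omega}-1}{1-\theta}.$$
Direct substitution gives $\widetilde\Phi(e^{-\mathrm i(1-\theta)\omega})=(\zeta-1)(\zeta I-C)^{-1}$. Concavity of the sine gives $|z-1|\le|\zeta-1|$. Moreover,
$$|\zeta-z|=\Big|\int_0^\omega\big(e^{\mathrm i(1-\theta)t}-e^{\mathrm it}\big)\,dt\Big|\le\frac{\theta\omega^2}2\le\frac\delta2.$$
Since $qB(q)=(zI-C)^{-1}(I-\Pi_C)$, the resolvent identity yields
$$qB(q)=\big[I-\Pi_C+(\zeta-z)qB(q)\big](\zeta I-C)^{-1}.$$
By (8), the bracket has norm at most $3\kappa/2$. Hence
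$$\|(1-q)B(q)\|_F\le\tfrac32\kappa\,\|\widetilde\Phi(e^{-\mathrm i(1-\theta)\omega})\|_F.$$

**Step 2. Integration.** Take $s=\lfloor\pi/\tau\rfloor\ge\pi/(2\tau)$. For $|\omega|\le\tau$ we have $|1+q+\dots+q^{s-1}|\ge2s/\pi$. The lazier matrix has diagonal at least $\theta$, so (4) gives
$$\frac1{2\pi n}\int_{|\omega|\le\tau}\|\widetilde\Phi\|_F^2\,d\omega\le\frac{\pi^2}{4s\theta}\le\frac{\pi\tau}{2\theta}.$$
The substitution $\omega\mapsto(1-\theta)\omega$ costs a factor of at most $2$. The quantity in the lemma is thus at most $\frac{9\pi}4\kappa^2\tau(2+\tau^2/\delta)$, which proves the claim. ∎

### C. Proof of Lemma 3

The matrix $(R-\alpha I)/(1-\alpha)$ is row-stochastic with stationary vector $\pi_R$. By Jensen's inequality, it is nonexpansive in the norm $\|x\|_R=\|D_R^{1/2}x\|$. For $|q|=1$, it follows that
$$\|(I-qR)x\|_R\ge\big(|1-\alpha q|-(1-\alpha)\big)\|x\|_R\ge\tfrac\alpha2|1-q|^2\|x\|_R.$$
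The last step uses $|1-\alpha q|^2=(1-\alpha)^2+\alpha|1-q|^2$. For $q\ne1$ we have $A=(I-qR)^{-1}(R-\Pi_R)$. Together with (8), this gives $\|A(q)\|\lesssim\delta^{-1}\min\{1,\Omega^2/\omega^2\}$. By (3),
$$\|hA(q)\|\lesssim\frac1\delta\min\Big\{1,\frac\mu{|\omega|}\Big\}\min\Big\{1,\frac\Omega{|\omega|}\Big\}.\tag{9}$$

**Step 1. The gain $\Gamma$.** We have $c_\pi\le\kappa$ and $\|\Pi_R\|_F^2,\|\Pi_C\|_F^2\le\kappa$. By (8) and (9), $\|hA(1-q)B\|_\infty\lesssim\mu/\delta^2$. Hence $\Gamma\lesssim1/\lambda+1/\delta+\mu/\delta^2$. The middle term is at most the sum of the other two. This follows from the AM–GM inequality if $\mu=\lambda$, and from $\Omega\ge\delta$ if $\mu=\Omega$.

**Step 2. The gain $N$.** By (9), $\|hA\Pi_C\|_2^2\lesssim\mu/\delta^2$. If $\kappa=1$, then $A\Pi_C=0$ and $b=0$. It remains to bound $N'=\frac1n\|hA(1-q)B\|_2^2$.

Since $\|B\|_2^2\lesssim n/\delta$, (9) gives $N'\lesssim\mu^2/\delta^3$. For a second bound, cut the circle at $|\omega|=\tau_j:=2^j\mu$ and apply (9) and Lemma 2 to each piece:
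$$N'\lesssim\frac1{\delta^2}\sum_{j\ge0}4^{-j}\min\Big\{1,\frac{\Omega^2}{\tau_j^2}\Big\}\Big(\tau_j+\frac{\tau_j^3}\delta\Big)\lesssim\frac\mu{\delta^2}+\frac{\mu^2}{\delta^3}\sum_{j\ge0}\min\Big\{\tau_j,\frac{\Omega^2}{\tau_j}\Big\}.$$
The last sum is at most $4\Omega$. Using the first bound for $\mu\le\delta$ and the second for $\mu>\delta$ gives $N'\lesssim\Psi$. ∎

### D. Proof of Theorem 1

Let $\varepsilon=\eta L\Gamma\le1/20$. Note that $\gamma L\le\varepsilon\lambda$ and $\|K^{(1)}\|_\infty\le b$. All second moments below are finite, since the gradients grow at most linearly.

**Step 1. Virtual sequences.** Set $y_1=u_1=x_0$, and define recursively
$$P_k=\nabla\mathbf F(\mathbf 1u_k^\top),\qquad Q=(1-q)P,\qquad\mathbf 1r_k^\top=(K^{(1)}Q)_k/c_\pi,$$
$$y_{k+1}=y_k-\gamma(\bar g_k+r_k),\qquad u_{k+1}=u_k+\gamma L(y_k-u_k).$$
The vector $r_k$ is well defined because $K^{(1)}$ has identical rows. The variables $y_k,u_k,r_k$ depend only on noise before time $k$.

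Put $E=X-\mathbf 1y^\top$, $D=\nabla\mathbf F(X)-P$ and $K=K^{(0)}+K^{(1)}+K^{(2)}$. We have
$$\mathbf 1(y-x_0)^\top=-\eta q\big[c_\pi JG/(1-q)+K^{(1)}P\big].$$
Subtracting this from (2), and using $G=P+D+\Xi$ and $\Pi_C=\Pi_CJ$, gives
$$E=-\eta q\big[K(D+\Xi)+(K^{(0)}+hA\Pi_C)JP+hABQ\big].\tag{10}$$

**Step 2. Error bounds.** Define
$$e_x=L\|E\|_T,\quad e_u=L\|y-u\|_T,\quad a=\|\nabla F(y)\|_T,\quad U=e_x+\|r\|_T,$$
$$\nu=\eta L\sum_{j=0}^2\|K^{(j)}\Xi\|_T,\quad Z=\Big(\frac b{c_\pi}+\eta L\|AB\|_\infty\Big)\frac\chi{\sqrt T},\quad S^2=\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}n.$$
Smoothness gives
$$\|D\|_T\le e_x+e_u,\qquad\|JP\|_T\le a+e_u,\qquad\|Q\|_T\le\chi/\sqrt T+\gamma Le_u.$$
Apply (7) to (10) and to $r$. Since $\eta Lb\le\varepsilon$ and $\eta\gamma L^2\|AB\|_\infty\le\varepsilon^2$,
$$U\le\nu+Z+\varepsilon(e_x+a+4e_u).\tag{11}$$

**Step 3. Descent.** Let $d_k=\frac1n\sum_i\nabla f_i(x_{i,k})+r_k$. Then $\|d-\nabla F(y)\|_T\le U$. Since $\gamma L\le1$, smoothness gives
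$$\mathbb EF(y_{k+1})\le\mathbb EF(y_k)-\frac\gamma2\mathbb E\|\nabla F(y_k)\|^2+\frac\gamma2\mathbb E\|d_k-\nabla F(y_k)\|^2+\frac{\gamma^2L\sigma^2}{2n}.$$
Summing over $k$ yields $a\le S+U$. Next,
$$y_{k+1}-u_{k+1}=(1-\gamma L)(y_k-u_k)-\gamma(d_k+\bar\xi_k).$$
By (7), $e_u\le\|d\|_T+\sqrt{\gamma L\sigma^2/n}\le2(S+U)$.

The right side of (11) is therefore at most $\nu+Z+9\varepsilon S+10\varepsilon U$. It follows that both sides of (11) are at most $2(\nu+Z)+S$.

Since $\Pi_RA=0$, multiplying (10) by $\Pi_R$ deletes the terms containing $A$ and leaves the others unchanged. So $L\|\bar x-y\|_T$ is also bounded by the right side of (11). By smoothness, both quantities in the theorem are at most $(3S+4\nu+4Z)^2$.

**Step 4. Noise.** We have $\gamma/n\le\eta\pi_{\max}$. Since $\|h\|_2^2\le\lambda$,
$$(\eta L\|K^{(0)}\Xi\|_T)^2\le\frac{\gamma^2L^2\sigma^2}{\lambda n}\le\frac{\gamma L\sigma^2}n.$$
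The entries of $\pi_R^\top C^k$ and $\pi_R^\top\Pi_C$ lie in $[0,\pi_{\max}]$. The matrix $\Pi_R(C^k-\Pi_C)$ thus has rank at most one and norm at most $n\pi_{\max}$. Hence $\|K^{(1)}\|_2^2\le nb\pi_{\max}$, and
$$(\eta L\|K^{(1)}\Xi\|_T)^2\le\eta L\sigma^2\pi_{\max}.$$
Finally, $\|K^{(2)}\Xi\|_T^2\le\sigma^2N$. This proves the theorem. It also shows that $\|\nabla F(y)\|_T$ is bounded uniformly in $T$. ∎

### E. Proof of Lemma 4

In both cases $4\le m\le4+\delta^{-1/2}\le n$, so the rings cover at least half the agents. For slow rings, $m\le3\delta^{-1/2}$ gives $p\le1/3$ and $(1-\delta)(1-p)\ge1/2$. For fast rings, $p\ge1/3$ and $(1-\delta)(1-p)=\alpha$.

Thus $W$ is positive and doubly stochastic, with diagonal at least $\alpha$ and $\|W-J\|\le1-\delta$. It is normal because $W_0$ is normal and commutes with $J$.

The first Fourier vector of a ring has eigenvalue $w=(1-\delta)w_0$, where $w_0=1-p+pe^{2\pi\mathrm i/m}$. As $m\ge4$, the number $w_0$ lies in the first quadrant and $|w_0|^2\ge1/2$. So $|w|\ge1/2$. Also
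$$1-|w_0|^2\le4\pi^2p(1-p)/m^2\le53\delta.$$
For slow rings this uses $p/m^2=\delta/27$. For fast rings it uses $1-p\le4\alpha/3$ and $m\ge1/\Omega$. Hence $1-|w|\le54\delta$. Finally,
$$\sin\varphi=p\sin(2\pi/m)/|w_0|\asymp p/m\asymp\delta+\tau.\qquad∎$$

### F. Proof of the Lower Bound in Theorem 2

Take $d=1$, $x_0=0$ and i.i.d. centered Gaussian noises of variance $\sigma^2$. If $\lambda\le\sqrt{\alpha\delta}$, use slow rings with $\tau=\lambda$. Otherwise use fast rings with $\tau=\Omega$. Since $\sqrt{\alpha\delta}=\delta/\Omega$, in both cases
$$\min\{\lambda,\varphi\}\asymp\mu,\qquad\frac1m\asymp\frac\delta{\delta+\mu}+\Omega.$$

In the notation of Appendix D, $c_\pi=1$, $K^{(1)}=0$ and $y_{k+1}=y_k-\eta\bar g_k$. Decreasing $c$ makes $\varepsilon=\eta L\Gamma$ smaller than any prescribed constant.

Both objectives below are strongly convex with minimizer $0$. By the end of Appendix D, $\|y\|_T$ is then bounded in $T$. So for each objective, $\mathbb Ey_{T+1}^2$ is bounded along some sequence $T\to\infty$. All limits in $T$ are taken along that sequence.

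**Step 1. The centralized term.** Let $f_i(x)=Lx^2/2$ and $\varrho^2=\eta\sigma^2/(nL)$. Then
$$\mathbb Ey_{k+1}^2\ge\mathbb Ey_k^2-2\eta L\,\mathbb E[y_k\bar x_k]+\eta^2\sigma^2/n.$$
Summing gives $2\|y\|_T\|\bar x\|_T\ge\varrho^2-o(1)$. From $\mathbf 1(\bar x-y)=-\eta qK^{(0)}G$, (7) and $\eta L\le\lambda$, we get $\|y\|_T\le2\|\bar x\|_T+\varrho$. Hence $\|\bar x\|_T\ge\varrho/4$ eventually, and $\mathcal E\ge\eta L\sigma^2/(16n)$.

**Step 2. Disagreement on the rings.** Let $Y^\xi=-\eta qK^{(2)}\Xi$. Its entries are centered Gaussians that do not depend on the objective. For an agent $i$ on a ring, (6) gives
$$\lim_{k\to\infty}\operatorname{Var}Y^\xi_{i,k}=\eta^2\sigma^2\|e_i^\top K^{(2)}\|_2^2\ge\eta^2\sigma^2\|e_i^\top K^{(2)}v\|_2^2=\frac{\eta^2\sigma^2}m\|k_w\|_2^2.$$
For $\omega\in[\varphi,\varphi+\delta]$, Lemma 4 gives $|1-qw|\le55\delta$, and (3) gives $|H(q)|\gtrsim\mu$. Thus $\|k_w\|_2^2\gtrsim\mu^2/\delta^3$. The limiting variance is therefore at least
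$$\varsigma^2:=c_1\eta^2\sigma^2\Psi$$
for an absolute constant $c_1>0$. By Lemma 3, we also have $\|Y^\xi\|_T\lesssim\varsigma$.

**Step 3. Bias of the average.** Now let every $f_i$ equal $f$, where
$$f'(x)=\frac L2x+\frac{L\varsigma}4\Big(1-\cos\frac x\varsigma\Big).$$
Then $f'(0)=0$ and $L/4\le f''\le3L/4$. By (2) and $K^{(2)}\mathbf 1=0$,
$$X-\mathbf 1\bar x=Y^\xi+Y',\qquad Y'=-\eta qK^{(2)}\big[\nabla\mathbf F(X)-\nabla\mathbf F(\mathbf 1\bar x)\big].$$
So $\|Y'\|_T\le\varepsilon(\|Y^\xi\|_T+\|Y'\|_T)$. For small $c$, this gives $\|Y'\|_T\le0.04\,\varsigma$.

Since the cosine is 1-Lipschitz,
$$\frac4L\mathbb E\bar g_k\ge\frac\varsigma n\sum_i\mathbb E\Big[1-\cos\frac{Y^\xi_{i,k}}\varsigma\Big]-3\,\mathbb E|\bar x_k|-\frac1n\sum_i\mathbb E|Y'_{i,k}|.$$
At least half the agents lie on rings. By Step 2, the limit of the first term on the right is at least $\frac12(1-e^{-1/2})\varsigma>0.19\,\varsigma$. On the left,
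$$\frac1T\sum_{k\le T}\mathbb E\bar g_k=-\frac{\mathbb Ey_{T+1}}{\eta T}\to0.$$
Averaging over $k$ therefore gives $\liminf\|\bar x\|_T\ge\varsigma/20$ along the chosen sequence. Since $|f'(x)|\ge L|x|/4$,
$$\mathcal E\ge(L\varsigma/80)^2\gtrsim\eta^2L^2\sigma^2\Psi.$$
The larger of the bounds in Steps 1 and 3 is at least half their sum. ∎

### G. Proof of Theorem 3

The hypothesis gives $\lambda\mu\ge c'\delta^2$. If $\mu=\lambda$, then $\delta/\mu\le(c')^{-1/2}$. If $\mu=\Omega$, then $\delta/\mu\le\sqrt\delta\le(c')^{-1/4}$. Taking $c'$ large thus makes $\delta/\mu$, and hence $\delta$, as small as needed.

Use the rings with $\tau=\mu$, slow if $\mu\le\sqrt\delta$ and fast otherwise. Then $\varphi\asymp\mu\le\lambda$. At $q_0=e^{-\mathrm i\varphi}$,
$$\frac1{H(q_0)}=\frac1\lambda-\frac12-\frac{\mathrm i}2\cot\frac\varphi2.$$
Hence $|H(q_0)|\asymp\mu$, and $\psi=\arg H(q_0)$ lies in $[\psi_0,\pi/2]$ for an absolute constant $\psi_0>0$. Set
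$$\Lambda=\Big(\frac{56}{\sin(\psi_0/2)}\Big)^2,\qquad\ell=\frac{\Lambda\delta^2}{\eta|H(q_0)|}.$$
For large $c'$, we have $\ell\le L$.

Take i.i.d. centered Gaussian noises of variance $\sigma^2$. By (2), (6) and normality of $W$,
$$v^*X=-\frac{\eta qk_w}{1+\eta\ell qk_w}\,v^*\Xi.\tag{12}$$
Substitute $q=(1-\delta\zeta)/w$ with $\zeta\ne0$. The denominator vanishes when
$$\zeta^2+\Lambda e^{\mathrm i\psi}(1-\delta\zeta)\frac{H(q)}{H(q_0)}=0.\tag{13}$$

Let $\zeta_0=\sqrt\Lambda\,e^{\mathrm i(\psi-\pi)/2}$, so that $\operatorname{Re}\zeta_0\ge56$. On the disc $|\zeta-\zeta_0|\le1$, we have $|q-q_0|\lesssim\delta$. Both $|1-q_0|$ and $|1-\beta q_0|$ are $\gtrsim\mu$. The left side of (13) is therefore analytic on this disc and equals $\zeta^2-\zeta_0^2+\mathcal O(\delta/\mu)$.

On the boundary of the disc, $|\zeta^2-\zeta_0^2|\ge1$. By Rouché's theorem, (13) has a root in the disc when $\delta/\mu$ is small. At this root,
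$$|1-\delta\zeta|\le1-55\delta+\mathcal O(\delta^2)<1-54\delta\le|w|,$$
so $|q|<1$. The numerator $\eta qk_w$ equals $-1/\ell$ there, so the filter in (12) has a pole inside the unit disc. Its coefficients $t_s$ are therefore not square-summable. Since $v\perp\mathbf 1$,
$$\mathbb E\|X_k-\mathbf 1\bar x_k\|^2\ge\mathbb E|v^*X_k|^2=\sigma^2\sum_{s<k}|t_s|^2\to\infty.\qquad∎$$
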